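\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\Elift}{E^{\uparrow}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the DS++ Hierarchy by Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic matching problems are usually solved through relaxations, and it is useful to know which relaxation gives the best lower bound. Dym, Maron and Lipman ranked five of them. The spectral and doubly stochastic bounds lie below DS+, which lies below DS++, which lies below the semidefinite bound of Kezurer et al. Their proof converts each of the first four into a semidefinite program and then compares constraints.

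We give a direct proof that needs none of these conversions. A feasible point of the semidefinite relaxation lists the first two moments of a random matrix. The row and column sums of this matrix have variance zero, so it stays in the affine space on which the DS++ energy is convex, and Jensen's inequality applies. Each of the other comparisons takes one line.

We also give an energy for which all the comparisons are strict.
\end{abstract}

\section{Introduction}

Matching two shapes or graphs often amounts to minimizing a quadratic energy over the $n\times n$ permutation matrices. This is NP-hard, so one computes lower bounds from tractable relaxations. The spectral, doubly stochastic (DS), DS+ and DS++ relaxations use $n^2$ variables. The semidefinite programming (SDP) relaxation of Kezurer et al.~\cite{KKBL} uses $O(n^4)$.

The main theorem of Dym, Maron and Lipman \cite[Theorem 1]{DML} orders these five bounds. To prove it, they lift the four small relaxations to the space of the large one. This takes four equivalences between optimization problems, and a further argument that $2n^3$ lifted equations follow from the constraints of \cite{KKBL}. Yet the theorem itself asserts only inequalities.

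\medskip
\noindent\textbf{Question:} Can the five bounds be compared straight from their definitions?
\medskip

They can. DS++ is designed so that its energy is convex on the matrices with unit row and column sums, and this convexity is enough to place it below the SDP. This note contributes the following.
\begin{enumerate}
\item A complete proof of the hierarchy in three short steps (Section~\ref{s:comparison}). It uses no auxiliary optimization problem, no duality, and no basis or projection for the constraint space.
\item Two by-products of the same argument: the lifted formulations of DS+ and DS++ found in \cite{DML}, and a comparison of the SDP with a wider family of convex relaxations (Section~\ref{s:general}).
\item For every $n\ge3$, one energy that makes all the comparisons strict (Section~\ref{s:example}).
\end{enumerate}
The first item does not depend on the other two.

\section{Previous work}

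\paragraph{The relaxations}
The spectral relaxation for matching is due to Leordeanu and Hebert \cite{LH}. Convexifying an energy by an eigenvalue shift goes back at least to Hammer and Rubin \cite{HR}. DS+ follows Fogel et al.~\cite{FJBA}, and DS++ was introduced in \cite{DML}. The SDP of \cite{KKBL} is a relative of those in \cite{ZKRW,PR}.

\paragraph{The original proof}
The only earlier proof of the whole hierarchy that we know is in \cite{DML}. It quotes SDP formulations of the spectral and DS relaxations from \cite{KKBL}. It proves one for DS++, using a rank-one construction in one direction and a projected trace inequality in the other, and leaves the case of DS+ to the reader. It then derives the lifted equations from a quoted property of linearized squares.

We keep two observations from that paper and prove both again: the shifted energy is monotone in the shift, and the lifted square of a row sum is at most $1$. Jensen's inequality plays the part of its trace inequality. The four equivalences, the lifted equations and the quoted results are no longer needed.

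\paragraph{Later comparisons}
Bernard et al.~\cite{BTM} extend the monotonicity argument to a larger family of shifts, called DS*. Nohra et al.~\cite{NRS} study eigenvalue shifts for general mixed-integer quadratic programs. They order the shifts by Rayleigh quotients, as our Step~1 does, and relate them to SDPs through strictly feasible points and strong duality. Brosch and de Klerk \cite[Theorem 2.3]{BdK} show that the SDP of \cite{PR} dominates the convex quadratic bound of Anstreicher and Brixius \cite{AB}. Their proof passes through an intermediate SDP in projected coordinates and a structure lemma from \cite{PR}.

\paragraph{Moments}
Reading an SDP solution as the moments of a random vector is a standard device in randomized rounding \cite{GW,dAB}. Jensen-type inequalities for moment relaxations appear in Lasserre's work \cite{Las}. Neither idea is ours. We add the observation that together they settle the present comparison without reformulating any of the relaxations.

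\section{Approach}\label{s:approach}

\paragraph{Problem statement}
Let $n\ge2$. We identify $X\in\RR^{n\times n}$ with its column stack $x\in\RR^{n^2}$, and likewise $Z$ with $z$. The problem is to minimize
\[
E(X)=x^TWx+c^Tx+d
\]
over the set $\Pi_n$ of permutation matrices, where $W$ is symmetric without loss of generality. Let $Ax=b$ be the $2n$ equations saying that every row and column of $X$ sums to $1$. Write $L$ for their solution set, and $\DS=\{X\in L: X\ge0\}$.

\subsection{Relaxations with $n^2$ variables}
For every $a\in\RR$, the shifted energy
\[
E(X,a)=E(X)+a\,(n-\norm{x}^2)
\]
agrees with $E$ on $\Pi_n$. Its second derivative along a unit vector $u$ is $2(u^TWu-a)$. Put
\begin{equation}\label{e:lambda}
\lambda=\min_{\norm{u}=1}u^TWu,
\qquad
\bar\lambda=\min_{\norm{u}=1,\ Au=0}u^TWu .
\end{equation}
These are the eigenvalues $\lambda_{\min}$ and $\bar\lambda_{\min}$ of \cite{DML}. By definition $\lambda\le\bar\lambda$, the function $E(\cdot,\lambda)$ is convex everywhere, and $E(\cdot,\bar\lambda)$ is convex on $L$. The DS, DS+ and DS++ bounds are
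\[
v_{\DS}=\min_{X\in\DS}E(X,0),\qquad
v_{+}=\min_{X\in\DS}E(X,\lambda),\qquad
v_{++}=\min_{X\in\DS}E(X,\bar\lambda).
\]
As in \cite{DML}, the DS relaxation is considered when $W\succeq0$, and the spectral relaxation when $c=0$. The spectral bound is then
\[
v_{\mathrm S}=\min_{\norm{x}^2=n}E(X)=n\lambda+d .
\]

\subsection{The semidefinite relaxation}
The relaxation of \cite{KKBL} has a second variable, a symmetric $n^2\times n^2$ matrix $Y$ whose entry $Y_{qrst}$ stands for $X_{qr}X_{st}$. We take its constraints from \cite{DML} and state it as a minimization. The bound $v_{\SDP}$ is the minimum of
\[
\Elift(X,Y)=\tr(WY)+c^Tx+d
\]
subject to
\begin{subequations}\label{e:sdp}
\begin{align}
& X\in\DS,\qquad \tr Y=n,\qquad Y\succeq xx^T, \label{e:basic}\\
& Y_{qrst}\le
\begin{cases}
0 & \text{if exactly one of } q=s,\ r=t \text{ holds},\\
\min\{X_{qr},X_{st}\} & \text{otherwise},
\end{cases} \label{e:upper}\\
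& Y\ge0,\qquad \textstyle\sum_{q,r,s,t}Y_{qrst}=n^2. \label{e:rest}
\end{align}
\end{subequations}
Each $X\in\Pi_n$ gives a feasible pair $(X,xx^T)$ of value $E(X)$, so $v_{\SDP}\le\min_{\Pi_n}E$.

\section{Comparison of the relaxations}\label{s:comparison}

One relaxation is more accurate than another if its lower bound is at least as large on every instance to which both apply.

\begin{theorem}[Dym, Maron and Lipman]\label{t:main}
For all $W,c,d$,
\[
v_{+}\le v_{++}\le v_{\SDP}.
\]
Moreover, $v_{\DS}\le v_+$ when $W\succeq0$, and $v_{\mathrm S}\le v_+$ when $c=0$.
\end{theorem}

The plan is to compare the energies point by point, viewing the lifted energy as an average of the DS++ energy.

\begin{proof}
\emph{Step 1: the small relaxations.}
The entries of $X\in\DS$ lie in $[0,1]$ and sum to $n$. Hence $\norm{x}^2\le n$, and $E(X,a)$ is nondecreasing in $a$. Since $\lambda\le\bar\lambda$, we get $v_+\le v_{++}$. If $W\succeq0$, then $0\le\lambda$, so $v_{\DS}\le v_+$. If $c=0$, then
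\[
E(X,\lambda)=x^T(W-\lambda I)x+n\lambda+d\ \ge\ n\lambda+d ,
\]
so $v_{\mathrm S}\le v_+$.

\emph{Step 2: a random matrix in $L$.}
Let $(X,Y)$ satisfy \eqref{e:sdp}. Take a vector $\varepsilon$ of $n^2$ independent uniform signs, and define a random matrix $Z$ by
\begin{equation}\label{e:random}
z=x+(Y-xx^T)^{1/2}\varepsilon,
\qquad\text{so that}\qquad
\Ex[z]=x,\quad \Ex[zz^T]=Y .
\end{equation}
The sum $\sigma$ of row $q$ of $Z$ has mean $1$, and by \eqref{e:upper},
\[
\Ex[\sigma^2]=\sum_{r,t}Y_{qrqt}\ \le\ \sum_r X_{qr}=1 .
\]
So $\sigma$ has variance zero and always equals $1$. The same holds for the columns. Thus $Z$ takes its finitely many values in $L$.

\emph{Step 3: Jensen's inequality.}
Since $E(\cdot,\bar\lambda)$ is convex on $L$ and $\Ex[Z]=X$,
\begin{equation}\label{e:jensen}
E(X,\bar\lambda)\ \le\ \Ex\big[E(Z,\bar\lambda)\big]
=\Elift(X,Y)+\bar\lambda\,(n-\tr Y)=\Elift(X,Y).
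\end{equation}
The left side is at least $v_{++}$ because $X\in\DS$. Minimizing over $(X,Y)$ gives $v_{++}\le v_{\SDP}$.
\end{proof}

The matrix $Z$ may have negative entries. This does no harm, because convexity holds on all of $L$ and only the mean of $Z$ has to lie in $\DS$.

The conclusion of Step~2 is itself a special case of the theorem, so that step proves nothing superfluous. Indeed, take $W=-A^TA$, $c=0$ and $d=0$. Then $\bar\lambda=0$ and $v_{++}=-2n$, while $\Elift(X,Y)=-\Ex\norm{Az}^2$ is $-2n$ minus the variances of the $2n$ row and column sums. For this energy, $v_{++}\le v_{\SDP}$ says exactly that these variances vanish at every feasible point.

\section{Generalizations}\label{s:general}

Theorem~\ref{t:main} is now proved. The two lemmas below are further uses of the same random matrix, and are proved in Appendix~\ref{a:proofs}.

\paragraph{Lifted formulations}
The equivalences that the proof bypassed \cite[Lemma 2]{DML} have their own interest. They can be recovered, for each $X$ separately.

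\begin{lemma}\label{l:lifted}
Fix $X\in\DS$.
\begin{enumerate}
\item The minimum of $\Elift(X,Y)$ over all $Y$ satisfying \eqref{e:basic} is $E(X,\lambda)$.
\item With the extra constraint $AY=bx^T$, the minimum is $E(X,\bar\lambda)$.
\item This extra constraint holds whenever $(X,Y)$ satisfies \eqref{e:sdp}.
\end{enumerate}
\end{lemma}

\paragraph{Other convex energies}
Step~3 uses only two properties of the correction added to $E$: it has mean zero at $Z$, and it makes the energy convex on $L$. The step therefore also covers the DS* family of \cite{BTM}.

\begin{lemma}\label{l:family}
Let $S,T,D\in\RR^{n\times n}$, and suppose that
\[
f(X)=E(X)+\tr\big(S(I-XX^T)\big)+\tr\big(T(I-X^TX)\big)+\sum_{q,r}D_{qr}\big(X_{qr}-X_{qr}^2\big)
\]
is convex on $L$. Then $\min_{X\in\DS}f(X)\le v_{\SDP}$.
\end{lemma}

\section{Evaluation}\label{s:example}

We evaluate all five bounds exactly on one energy. Let $n\ge3$, let $Q$ be the orthogonal projection onto the linear span of $L$, and put
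\begin{equation}\label{e:example}
E(X)=\norm{x}^2+\norm{Qx}^2+\sum_r X_{1r}^2 .
\end{equation}
Here $W\succeq0$ and $c=0$, so every relaxation applies. The values, computed in Appendix~\ref{a:proofs}, are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
DS & spectral & DS+ & DS++ & SDP\\
\midrule
$2+\frac1n$ & $n$ & $n+1+\frac1n$ & $2n+\frac1n$ & $2n+1$\\
\bottomrule
\end{tabular}
\end{center}
All four inequalities of Theorem~\ref{t:main} are strict. The hierarchy therefore also holds if ``more accurate'' is taken to require a strict improvement on some instance.

\section{Conclusions}

The hierarchy of \cite{DML} rests on three facts. The shifted energy increases with the shift, a random variable of variance zero is constant, and convex functions satisfy Jensen's inequality. The constraints \eqref{e:rest} play no role in it.

Like the original theorem, the result concerns lower bounds only. It does not estimate the gaps between them on a general instance, nor does it rank the permutations obtained by rounding the relaxed solutions.

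\appendix
\section{Proofs}\label{a:proofs}

This appendix proves the claims of Sections~\ref{s:general} and~\ref{s:example}. Throughout, $Z$ is the random matrix \eqref{e:random}, which is defined whenever $Y\succeq xx^T$.

\paragraph{Proof of Lemma~\ref{l:lifted}}
Let $Y$ satisfy \eqref{e:basic}. Since $E(\cdot,\lambda)$ is convex everywhere, \eqref{e:jensen} holds with $\lambda$ in place of $\bar\lambda$. If also $AY=bx^T$, then $Az$ has mean $b$ and covariance $(AY-bx^T)A^T=0$. So $Z\in L$, and \eqref{e:jensen} holds as written. This gives the lower bounds in parts 1 and 2.

Both are attained by the construction of \cite{DML}. Take $Y=xx^T+(n-\norm{x}^2)uu^T$, where $u$ attains the relevant minimum in \eqref{e:lambda}. This $Y$ satisfies \eqref{e:basic}, has $\Elift(X,Y)=E(X,u^TWu)$, and satisfies $AY=bx^T$ when $Au=0$.

For part 3, Step~2 gives $Az=b$, and so $AY=\Ex[Azz^T]=bx^T$. \qed

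\paragraph{Proof of Lemma~\ref{l:family}}
Let $(X,Y)$ satisfy \eqref{e:sdp}. We have $Y_{qrqr}\le X_{qr}$, and both sides sum to $n$ over $q,r$. Therefore
\begin{equation}\label{e:diag}
\Ex[Z_{qr}^2]=Y_{qrqr}=X_{qr}=\Ex[Z_{qr}].
\end{equation}
By \eqref{e:upper} and $Y\ge0$, the product of two different entries in one row or column of $Z$ has mean zero. Together with \eqref{e:diag}, this gives $\Ex[ZZ^T]=\Ex[Z^TZ]=I$. All three corrections in $f(Z)$ thus have mean zero. Since $Z\in L$, Jensen's inequality gives $f(X)\le\Ex[f(Z)]=\Elift(X,Y)$. \qed

\paragraph{The bounds for the energy \eqref{e:example}}
Let $w=e_2-e_3\in\RR^n$. We have $W\succeq I$. The matrix $w\mathbf 1^T$ is orthogonal to every element of $L$ and has zero first row. Hence $\lambda=1$ and $v_{\mathrm S}=n$. On $\ker A$ the projection $Q$ is the identity, so $\bar\lambda\ge2$. The matrix $ww^T$ lies in $\ker A$ and has zero first row, so $\bar\lambda=2$.

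For $X\in\DS$,
\[
E(X,a)=(2-a)\norm{x}^2+an+\sum_r X_{1r}^2 .
\]
Every row of $X$ has squared norm at least $1/n$, with equality at $X=\frac1n\mathbf 1\mathbf 1^T$. For $a\le2$ the minimum over $\DS$ is therefore $2-a+an+\frac1n$. Taking $a=0,1,2$ gives $v_{\DS}$, $v_+$ and $v_{++}$.

Finally, let $(X,Y)$ satisfy \eqref{e:sdp}. Then $Qz=z$ by Step~2, so \eqref{e:diag} gives
\[
\Elift(X,Y)=\Ex[E(Z)]=2\tr Y+\sum_r X_{1r}=2n+1 .
\]
Hence $v_{\SDP}=2n+1$. \qed

\end{document}
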